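# A converse to Povh's representation theorem for $n\times k$ orthogonal matrices with $n\ge k+4$

Claude

*Autonomous unpublished manuscript*

**Abstract** Povh proved that, for symmetric $A$ and $B$, the minimum of $\mathrm{trace}(X^TAXB)$ over $n\times k$ matrices with orthonormal columns is the value of a semidefinite program. He asked how far this extends. We show that for symmetric data and $n\ge k+4$ it does not extend to a second term. Fix symmetric matrices $B_1,\dots,B_r$ and consider the objectives $\sum_i\mathrm{trace}(X^TA_iXB_i)$ with arbitrary symmetric $A_i$. An exact semidefinite formulation, with the $A_i$ as objective coefficients, exists if and only if all $B_i$ are multiples of one matrix. No bound on the size of the formulation is assumed. In particular, there is no such formulation for minimizing $x^TAx+y^TCy$ over two orthonormal vectors in $\mathbb R^6$. We derive a similar result for one objective term and one additional quadratic constraint.

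**Keywords** Quadratic programming · Semidefinite programming · Orthogonal matrices · Spectrahedral shadow · Sums of squares

**Mathematics Subject Classification** 90C20 · 90C22 · 90C26 · 14P10

## 1 Introduction

A few non-convex quadratic problems can be solved exactly by semidefinite programming. A basic example is

$$\min\{\langle X,AXB\rangle : X\in\mathbb R^{n\times k},\ X^TX=I\},\tag{1}$$

where $A$ and $B$ are symmetric. Its objective is the quadratic form of a single Kronecker product $B\otimes A$. In this paper we allow several Kronecker products:

$$OPT_{QP}=\min\Big\{\sum_{i=1}^r\langle X,A_iXB_i\rangle : X\in\mathbb R^{n\times k},\ X^TX=I\Big\}.\tag{QP}$$

The symmetric matrices $B_i$ are fixed, and we call them *weights*. The symmetric matrices $A_i$ are the input. We ask for which weights QP has an exact semidefinite formulation.

Anstreicher and Wolkowicz [1] found such a formulation of (1) for $k=n$. Povh [11, Theorem 2] obtained one for all $k\le n$ by adding the redundant constraint $XX^T\preceq I$. In his conclusions he raised the question of extending this theorem to larger classes, in particular to problems with additional constraints.

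Particular relaxations are known to fail beyond (1). Wolkowicz [16] found duality gaps caused by linear terms. Povh [11, Example 1] found one caused by the constraints of graph partitioning. Gilman, Burer and Balzano [7] studied QP with diagonal weights and gave an instance on which their relaxation is not tight. Such examples leave open the possibility that a stronger relaxation is exact.

This does happen in small dimensions. Burer and Park [5] proposed a stronger relaxation, and Zhou, Chen and Xia [17] recently proved that a semidefinite formulation is exact for all quadratic forms when $(n,k)=(3,2)$.

Several extensions of (1) are NP-hard [15,18], but this does not exclude large formulations. Moreover, for fixed $k$ the problem QP has a fixed number of quadratic constraints. It can therefore be solved to tolerance $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$, see Bienstock [3].

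Scheiderer [14] constructed the first convex semialgebraic sets that have no semidefinite description. His method was developed further in [2,6]. Among convex hulls of group orbits, those behind (1) are spectrahedra [9,13], whereas some orbits of the two-dimensional torus give hulls with no semidefinite description [9]. We know of no earlier classification of the weights in QP.

Our results are the following.

- In Sect. 2 we state the main theorem. For $n\ge k+4$, QP has an exact semidefinite formulation if and only if the symmetric weights span a space of dimension at most one.
- In Sect. 3 we prove it for $k=2$. The difficult case is the objective $x^TAx+y^TCy$. For it we construct an instance in $\mathbb R^6$ whose minimizers form a suitable surface.
- In Sect. 4 we reduce every pair of independent symmetric weights to the case $k=2$.
- In Sect. 5 we deduce that, for $n\ge k+4$ and two independent symmetric weights, no fixed semidefinite strengthening of Povh's relaxation is tight for all instances with one additional constraint.

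### 1.1 Notation

We write $\mathcal S_n$ for the real symmetric matrices of order $n$, and $\langle X,Y\rangle=\mathrm{trace}(X^TY)$. The matrix units are $E_{ij}$, the unit circle is $\mathbb S$, and

$$\mathrm{St}(n,k)=\{X\in\mathbb R^{n\times k}:X^TX=I\}.$$

The $n\times n$ blocks of $V\in\mathcal S_{kn}$ are denoted by $V^{ij}$.

A *spectrahedral shadow*, or *shadow* for short, is an affine image of a set $\{s:L(s)\succeq0\}$, where $L$ is an affine map into the symmetric matrices of some order. Intersections, affine images and closures of shadows are shadows, see e.g. [2, Remarks 2.4].

If an affine function $\ell$ is non-negative on a set $Z$, then

$$\mathrm{conv}(Z)\cap\{\ell=0\}=\mathrm{conv}(Z\cap\{\ell=0\}).$$

We call this set a *face* of $\mathrm{conv}(Z)$. A face of a shadow is a shadow.

## 2 Semidefinite formulations for QP

### 2.1 Non-representation theorem

Since $\langle X,AXB\rangle=\langle A,XBX^T\rangle$, the value $OPT_{QP}$ is the minimum of $\sum_i\langle A_i,Y_i\rangle$ over the compact set

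$$K_n(B_1,\dots,B_r)=\mathrm{conv}\{(XB_1X^T,\dots,XB_rX^T):X\in \mathrm{St}(n,k)\}.$$

An *exact semidefinite formulation* is a shadow in $(\mathcal S_n)^r$ over which the infimum of $\sum_i\langle A_i,Y_i\rangle$ equals $OPT_{QP}$ for all $A_1,\dots,A_r\in\mathcal S_n$. Its closure must be $K_n(B_1,\dots,B_r)$. Hence a formulation exists precisely when this set is a shadow.

Up to linear isomorphism the set depends only on $\mathcal B=\mathrm{span}\{B_1,\dots,B_r\}$, so we also write $K_n(\mathcal B)$. An orthogonal change of basis in $\mathbb R^k$ does not affect it. If $\mathcal B'\subseteq\mathcal B$, then $K_n(\mathcal B')$ is a linear image of $K_n(\mathcal B)$.

The feasible set of Povh's relaxation is

$$\mathcal P=\Big\{V\in\mathcal S_{kn}:V\succeq0,\ \mathrm{trace}(V^{ij})=\delta_{ij},\ \sum_iV^{ii}\preceq I\Big\}.$$

Put $\pi_B(V)=\sum_{i,j}b_{ij}V^{ij}$, so that $\langle B\otimes A,V\rangle=\langle A,\pi_B(V)\rangle$. By [11, Theorem 2 and Sect. 2.2], the minimum of $\langle B\otimes A,V\rangle$ over $\mathcal P$ equals the value of (1) for all symmetric $A$ and $B$. Equivalently,

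$$K_n(B)=\pi_B(\mathcal P).\tag{2}$$

**Theorem 1** *Let $n\ge k+4$ and let $\mathcal B$ be a linear subspace of $\mathcal S_k$. Then $K_n(\mathcal B)$ is a spectrahedral shadow if and only if $\dim\mathcal B\le1$.*

Sufficiency is (2). Necessity is proved in Sects. 3 and 4.

### 2.2 A necessary condition

Our tool is a version of Scheiderer's local criterion [14]. Its proof follows the approach of Fawzi [6] and uses the factorization from [8]. We need a form that allows limits, so we give the details.

**Lemma 2** *Let $K$ be a shadow, $\mathcal M$ a non-empty semialgebraic analytic manifold of dimension $m$, and $\varphi:\mathcal M\to K$ a semialgebraic map. There is a point $z_0\in\mathcal M$ with the following property.*

*Let $\gamma$ be an analytic map from a neighbourhood of $0\in\mathbb R^m$ to $\mathcal M$ with $\gamma(0)=z_0$. Let $\kappa_1,\dots,\kappa_m$ be positive integers, and write $\xi_\varepsilon=(\varepsilon^{\kappa_1}\xi_1,\dots,\varepsilon^{\kappa_m}\xi_m)$. Suppose that the affine functions $\ell_\varepsilon$ are non-negative on $K$ for small $\varepsilon>0$, and that the finite limit*

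$$g(\xi)=\lim_{\varepsilon\to0^+}\ell_\varepsilon\big(\varphi(\gamma(\xi_\varepsilon))\big)$$

*exists for all $\xi\in\mathbb R^m$. Then $g$ is a sum of squares of polynomials.*

*Proof* Write $K=\pi(S)$ with $S=\{s:L(s)\succeq0\}$ and $\pi$ affine. We restrict $s$ to the affine hull of $S$, remove the common kernel of the matrices $L(s)$, and append a diagonal entry $1$. After this standard reduction, $L(s)\succ0$ for some $s$. By semidefinite duality, every affine $\ell$ that is non-negative on $K$ satisfies $\ell(\pi(s))=\langle\Lambda,L(s)\rangle$ for some $\Lambda\succeq0$.

Let $s(z)$ be the point of least norm in $S\cap\pi^{-1}(\varphi(z))$, and put $\Psi(z)=L(s(z))^{1/2}$. Then

$$\ell(\varphi(z))=\|\Lambda^{1/2}\Psi(z)\|_F^2.\tag{3}$$

The map $\Psi$ is semialgebraic, so it is analytic on a dense open subset of $\mathcal M$, see [4]. We take $z_0$ in this subset.

The entries of $\Psi\circ\gamma$ span a finite-dimensional space of analytic germs at $0$. Give $\xi_i$ the degree $\kappa_i$, and choose a basis $h_1,\dots,h_N$ adapted to the filtration by order of vanishing. The lowest-degree parts $\bar h_1,\dots,\bar h_N$ are then linearly independent polynomials. If $d_i$ is the weighted degree of $\bar h_i$, the vector

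$$h^\varepsilon(\xi)=\big(\varepsilon^{-d_i}h_i(\xi_\varepsilon)\big)_{i=1}^N$$

tends to $\bar h(\xi)$. By (3), there are matrices $G_\varepsilon\succeq0$ with

$$\ell_\varepsilon\big(\varphi(\gamma(\xi_\varepsilon))\big)=h^\varepsilon(\xi)^TG_\varepsilon h^\varepsilon(\xi)\tag{4}$$

whenever $\xi_\varepsilon$ lies in a fixed neighbourhood of $0$.

Choose points $\xi^1,\dots,\xi^N$ such that the vectors $\bar h(\xi^j)$ are independent. For some $c>0$ and all small $\varepsilon$ we have $\sum_jh^\varepsilon(\xi^j)h^\varepsilon(\xi^j)^T\succeq cI$. Summing (4) over these points shows that $\mathrm{trace}(G_\varepsilon)$ is bounded. Any accumulation point $G\succeq0$ satisfies $g=\bar h^TG\bar h$. □

We use two classical polynomials that are non-negative but are not sums of squares, see [12]. They are Motzkin's polynomial $1+\xi^4\eta^2+\xi^2\eta^4-3\xi^2\eta^2$ and Robinson's form

$$R(x,y,z,v)=x^2(x-v)^2+y^2(y-v)^2+z^2(z-v)^2+2xyz(x+y+z-2v).$$

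We also use the fact that the sums of squares of bounded degree form a closed cone.

## 3 Orthogonal matrices with two columns

In this section $k=2$ and $\dim\mathcal B=2$. The proof depends on whether $\mathcal B$ contains the identity.

### 3.1 Weight spaces without the identity

**Lemma 3** *The set $\mathcal T=\mathrm{conv}\{zz^T:z\in\mathbb S\times\mathbb S\times\mathbb S\subset\mathbb R^6\}$ is not a shadow.*

*Proof* Suppose it is, and apply Lemma 2 with $\mathcal M=\mathbb S\times\mathbb S\times\mathbb S$ and $\varphi(z)=zz^T$. Measure the angles $\theta_1,\theta_2,\theta_3$ on the circles from the point $z_0$. Define a vector $\zeta=(w,a,b,c,p,q)$ of linear forms in $z$ by

$$w=\cos\theta_3,\qquad (a,b,c)=\varepsilon^{-1}(\sin\theta_1,\sin\theta_2,\sin\theta_3),$$

$$p=2\varepsilon^{-2}(\cos\theta_3-\cos\theta_1),\qquad q=2\varepsilon^{-2}(\cos\theta_3-\cos\theta_2).$$

This vector always lies in the cone

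$$\Gamma_\varepsilon=\{\zeta:\ a^2-c^2=pw-\varepsilon^2p^2/4,\quad b^2-c^2=qw-\varepsilon^2q^2/4\}.$$

The quadratic form

$$\Phi(\zeta)=p^2+q^2+(w-2c)^2+2(b+c)p+2(a+c)q+2(a+c)(b+c)$$

satisfies

$$\Phi(1,a,b,c,a^2-c^2,b^2-c^2)=R(a+c,b+c,1,2c).\tag{5}$$

By homogeneity, $\Phi\ge0$ at all points of $\Gamma_0$ with $w\ne0$.

These points are dense in $\Gamma_0$. Indeed, a point with $w=0$ has $a^2=b^2=c^2$. If $c\neq0$, we perturb $w$ and solve for $a$ and $b$. If $c=0$, the point is a limit of the points $(0,s,s,s,p,q)$ with $s\neq 0$. Hence $\Phi\ge0$ on $\Gamma_0$.

The polynomial (5) is not a sum of squares, because $R$ is not. Fix $\delta>0$ so small that, for $\Phi_\delta(\zeta)=\Phi(\zeta)+\delta\|\zeta\|^2$, the polynomial

$$g(\xi)=\Phi_\delta(1,\xi_1,\xi_2,\xi_3,\xi_1^2-\xi_3^2,\xi_2^2-\xi_3^2)$$

is not a sum of squares either.

On the unit vectors of $\Gamma_0$ we have $\Phi_\delta\ge\delta$. As $\varepsilon\to0$, unit vectors of $\Gamma_\varepsilon$ can accumulate only in $\Gamma_0$. By compactness, $\Phi_\delta\ge0$ on $\Gamma_\varepsilon$ for all small $\varepsilon$.

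Thus $\Phi_\delta(\zeta)$ is a linear function of $zz^T$ that is non-negative on $\mathcal T$. At $\theta=\varepsilon\xi$ it tends to $g(\xi)$. This contradicts Lemma 2. □

**Proposition 4** *Let $\mathcal B\subset\mathcal S_2$ be two-dimensional with $I\notin\mathcal B$. If $n\ge6$, then $K_n(\mathcal B)$ is not a shadow.*

*Proof* We obtain $\mathcal T$ from $K_n(\mathcal B)$ by taking faces and linear images.

Write $\mathcal B=N^\perp$ with $N\in\mathcal S_2$ and $\mathrm{trace}(N)=1$. We may assume $N=\mathrm{Diag}(\nu,1-\nu)$ with $\nu>0$. For small $\alpha>0$ the vectors

$$w_1=(\alpha,0)^T,\qquad w_{2,3}=\tfrac1{\sqrt2}\big(\sqrt{1-\alpha^2},\pm1\big)^T$$

are pairwise independent and satisfy $\sum_jw_jw_j^T=I$ and $w_j^TNw_j>0$. Let $v_j$ be $w_j$ rotated by a right angle. The matrices $v_jv_j^T$ form a basis of $\mathcal S_2$, and their sum is $I$.

Put $G_j=w_jw_j^T/(w_j^TNw_j)$. Then $\langle N,G_j-I\rangle=0$, so $G_j-I\in\mathcal B$. Split $X\in\mathrm{St}(n,2)$ into blocks $X_1,X_2,X_3$ with $2$, $2$ and $n-4$ rows. The inequality

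$$2+\sum_j\mathrm{trace}\big(X_j(G_j-I)X_j^T\big)=\sum_j\mathrm{trace}(X_jG_jX_j^T)\ge0$$

defines a face of $K_n(\mathcal B)$. Equality holds exactly when $X_j=z_jv_j^T$ for some vectors $z_j$. For such $X$, the condition $X^TX=I$ is equivalent to $\|z_1\|=\|z_2\|=\|z_3\|=1$.

The $(i,j)$ block of $XBX^T$ is now $(v_i^TBv_j)z_iz_j^T$. For each pair $(i,j)$ there is $B\in\mathcal B$ with $v_i^TBv_j\ne0$. Otherwise $N$ would be a multiple of $v_iv_j^T+v_jv_i^T$, which gives $w_i^TNw_i=0$.

The face therefore maps linearly onto the convex hull of all $zz^T$, where $z=(z_1,z_2,z_3)$ consists of three unit vectors. The face of this hull on which the last $n-6$ diagonal entries vanish is a copy of $\mathcal T$. Lemma 3 completes the proof. □

### 3.2 Weight spaces with the identity

If $I\in\mathcal B$, a change of basis gives $\mathcal B=\mathrm{span}\{E_{11},E_{22}\}$. We must study

$$K_n(E_{11},E_{22})=\mathrm{conv}\{(xx^T,yy^T):\|x\|=\|y\|=1,\ x^Ty=0\}.$$

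The previous construction is unavailable, since now $\mathrm{trace}(N)=0$. We use an explicit instance instead. Let

$$F_0=\begin{bmatrix}11&6\\6&2\end{bmatrix},\qquad F_1=\begin{bmatrix}10&6\\6&5\end{bmatrix},\qquad D_0=\begin{bmatrix}1&0\\0&-1\end{bmatrix}.$$

The eigenvalues of $F_0$ are $-1$ and $14$, and those of $F_1$ are $1$ and $14$. Define the matrices of order $6$

$$A=\mathrm{Diag}(F_0,F_1,F_1),\qquad D=\mathrm{Diag}(D_0,D_0,D_0),\qquad C=DAD.$$

For $\tau\in[-1,1]$ and $u\in\mathbb S$ put

$$P(\tau)=\begin{bmatrix}8-3\tau\\2\tau-12\end{bmatrix},\qquad Q(\tau)=\begin{bmatrix}4-2\tau\\ \tau-8\end{bmatrix},\qquad \Delta(\tau)=2(32-7\tau)(16-\tau^2),$$

$$x(\tau,u)=\frac1{\sqrt{\Delta(\tau)}}\begin{bmatrix}\sqrt{3(1+\tau)}\,P(\tau)\\ \sqrt{5(1-\tau)}\,u_1Q(\tau)\\ \sqrt{5(1-\tau)}\,u_2Q(\tau)\end{bmatrix},\qquad y(\tau,u)=D\,x(-\tau,-u).\tag{6}$$

**Lemma 5** *All orthonormal $x,y\in\mathbb R^6$ satisfy $x^TAx+y^TCy\ge0$. The orthonormal pairs giving equality are exactly the pairs (6), up to the signs of $x$ and $y$.*

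*Proof* We first check the pairs (6). We then prove the inequality separately for each value of $x^TAx$.

Expansion gives

$$\begin{aligned}
\|P\|^2&=208-96\tau+13\tau^2,&\|Q\|^2&=80-32\tau+5\tau^2,\\
P^TF_0P&=35\tau^2-160,&Q^TF_1Q&=21\tau^2+96,\\
P(\tau)^TD_0P(-\tau)&=-5(16+\tau^2),&Q(\tau)^TD_0Q(-\tau)&=-3(16+\tau^2).
\end{aligned}$$

The first line gives $3(1+\tau)\|P\|^2+5(1-\tau)\|Q\|^2=\Delta$, so the vectors (6) have unit length. The third line shows that they are orthogonal. The second line gives

$$x^TAx=-\frac{15\tau}{16-\tau^2}=-y^TCy.$$

So the pairs (6) give equality, and on them $t=-x^TAx$ takes every value in $[-1,1]$.

Rotations of $u$ are induced by orthogonal maps of $\mathbb R^6$ that mix the last two blocks. These maps commute with $A$ and $C$. It remains to prove the inequality, and to show that for each $t$ there is at most one equality case up to these rotations and signs, and none if $|t|>1$.

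Let $x,y$ be orthonormal and $t=-x^TAx$. Then $t\le1$. Write $G_i=D_0F_iD_0$ and $e=(1,-2)^T$, so that $F_0e=-e$.

*Case $t=1$.* Here $x=\pm(e,0,0)/\sqrt5$. The first block of $y$ is a multiple of $(2,1)^T$, on which $G_0$ has Rayleigh quotient $22/5$. Since $G_1\succeq I$, we get $y^TCy\ge1$. Equality requires $y=(0,u_1f,u_2f)$ with $u\in\mathbb S$, where $f=(2,3)^T/\sqrt{13}$.

*Case $t\le-1$.* The inequality follows from $C\succeq-I$. Equality forces $t=-1$ and $y^TCy=-1$. Replacing $(x,y)$ by $(Dy,Dx)$ leads to the previous case.

*Case $|t|<1$.* For both $i=0$ and $i=1$, the matrix $(F_i+tI)(G_i-tI)$ has the characteristic polynomial

$$\mu^2-(53-2t^2)\mu+(1-t^2)(196-t^2).$$

Its discriminant is $2025+576t^2>0$. Its roots are positive, because for $i=1$ both factors are positive definite. Let $\mu$ be the smaller root, and put

$$H_i=G_i-tI-\mu(F_i+tI)^{-1}.$$

Congruence with $(F_1+tI)^{1/2}$ shows that $H_1$ is positive semidefinite of rank one. The same holds for $H_0$, since it is singular and

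$$e^TH_0e=43-5t+\frac{5\mu}{1-t}>0.$$

Let $H=\mathrm{Diag}(H_0,H_1,H_1)$, $J=A+tI$ and $z=J^{-1}y$. Then $x^TJx=0$ and $x^TJz=0$. The matrix $J$ has five positive eigenvalues, so it is not negative semidefinite on any plane. Hence $z^TJz\ge0$, with equality only if $z$ is a multiple of $x$. We obtain

$$x^TAx+y^TCy=y^T(C-tI)y=y^THy+\mu\,z^TJz\ge0.$$

Suppose that equality holds, and let the unit vector $f_i$ span the kernel of $H_i$. Then $y=(\alpha f_0,\beta_1f_1,\beta_2f_1)$, and $z^TJz=0$ reads

$$\alpha^2f_0^T(F_0+tI)^{-1}f_0+(\beta_1^2+\beta_2^2)\,f_1^T(F_1+tI)^{-1}f_1=0.$$

The coefficient of $\beta_1^2+\beta_2^2$ is positive. Together with $\|y\|=1$, this equation therefore determines $\alpha^2$ and $\beta_1^2+\beta_2^2$. So $y$ is unique up to sign and rotation. The unit vector $x$ is a multiple of $J^{-1}y$, so it is then unique up to sign. □

**Proposition 6** *If $n\ge6$, then $K_n(E_{11},E_{22})$ is not a shadow.*

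*Proof* The face on which the last $n-6$ diagonal entries of $xx^T+yy^T$ vanish is a copy of $K_6(E_{11},E_{22})$. By Lemma 5, this set in turn has the face

$$\mathcal F=\mathrm{conv}\,\varphi([-1,1]\times\mathbb S),\qquad \varphi=(xx^T,yy^T)\ \text{ with $x,y$ from (6)}.$$

We show that $\mathcal F$ is not a shadow. First we identify enough linear functions on $\mathcal F$, and then we obtain Motzkin's polynomial as their limit.

Put $\rho=\sqrt{1-\tau^2}$ and $\omega(\tau)=2(16-\tau^2)(32-7\tau)(32+7\tau)$. Note that $\omega>0$ on $[-1,1]$. Let $\mathcal L$ be the span of the entries of $\omega\varphi$, and let $\Pi_d$ be the space of polynomials in $\tau$ of degree at most $d$.

The two entries of $P$ span $\Pi_1$, and so do those of $Q$. Reading off the blocks of $xx^T$ and $yy^T$, we see that for $i,j\in\{1,2\}$ the space $\mathcal L$ contains

$$(1-\tau)(32+7\tau)u_iu_j\Pi_2,\qquad(1+\tau)(32-7\tau)u_iu_j\Pi_2,\qquad(32\pm7\tau)\rho u_i\Pi_2.$$

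The two quadratic factors are coprime, and so are the two linear factors. Using also $u_1^2+u_2^2=1$, we get

$$\mathcal L\supseteq\Pi_4+\sum_i\rho u_i\Pi_3+\sum_{i,j}u_iu_j\Pi_4.\tag{7}$$

Suppose that $\mathcal F$ is a shadow. Apply Lemma 2 with $\mathcal M=(-1,1)\times\mathbb S$. The right-hand side of (7) is invariant under rotations of $u$, so we may assume that $z_0=(\tau_0,(1,0))$. Put

$$\rho_0=\sqrt{1-\tau_0^2},\qquad T=\tau-\tau_0,\qquad E=\frac{2(1-\tau_0\tau-\rho_0\rho u_1)}{\rho_0^2}.$$

By the Cauchy–Schwarz inequality,

$$\tau_0\tau+\rho_0u_1\rho\le\sqrt{\tau_0^2+\rho_0^2u_1^2}=\sqrt{1-\rho_0^2u_2^2}\le1-\tfrac12\rho_0^2u_2^2.$$

Hence $E\ge u_2^2$ on all of $[-1,1]\times\mathbb S$. Consider

$$g_\varepsilon=1+\varepsilon^{-10}T^4u_2^2+\varepsilon^{-8}T^2E^2-3\varepsilon^{-6}T^2u_2^2.$$

The product of its first three terms is at least $(\varepsilon^{-6}T^2u_2^2)^3$. The inequality of arithmetic and geometric means gives $g_\varepsilon\ge0$.

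The function $T^2E^2$ is a constant multiple of

$$T^2(1-\tau_0\tau)^2-2\rho_0T^2(1-\tau_0\tau)\rho u_1+\rho_0^2T^2(1-\tau^2)u_1^2,$$

so $g_\varepsilon\in\mathcal L$ by (7). There is thus a linear function $\ell_\varepsilon$, non-negative on $\mathcal F$, with $\ell_\varepsilon\circ\varphi=\omega(\tau_0)g_\varepsilon/\omega$.

Substitute $\tau=\tau_0+\varepsilon^2\xi$ and $u=(\cos\varepsilon\eta,\sin\varepsilon\eta)$. Since $1-\tau_0\tau-\rho_0\rho=O(T^2)$, we have $E=\varepsilon^2\eta^2+O(\varepsilon^4)$. Therefore

$$\ell_\varepsilon\circ\varphi\ \longrightarrow\ 1+\xi^4\eta^2+\xi^2\eta^4-3\xi^2\eta^2.$$

This is Motzkin's polynomial, which contradicts Lemma 2. □

## 4 Reduction to two columns

We now eliminate columns of $X$ without decreasing $n-k$. Multiple eigenvalues need care, because the objective may not distinguish between vectors in an eigenspace.

For a subspace $U\subset\mathbb R^k$, let the columns of $W$ be an orthonormal basis of $U^\perp$, and put

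$$\mathcal B_U=\{W^TBW:B\in\mathcal B\}.$$

We call $U\neq\{0\}$ *removable* if the following two conditions hold.

- For some $B\in\mathcal B$ whose largest eigenvalue $\lambda$ is positive, $U$ lies in the eigenspace $V$ of $\lambda$.
- Every subspace of $V$ of the same dimension as $U$ equals $OU$ for some orthogonal matrix $O$ that commutes with all members of $\mathcal B$.

In particular, the whole eigenspace $V$ is removable.

**Lemma 7** *If $U$ is removable and $d=\dim U<k$, then $K_{n-d}(\mathcal B_U)$ is a linear image of a face of $K_n(\mathcal B)$.*

*Proof* Let $X_2$ consist of the last $d$ rows of $X\in\mathrm{St}(n,k)$, and $X_1$ of the other rows. Since $XX^T\preceq I$,

$$\mathrm{trace}(X_2BX_2^T)\le\lambda\,\mathrm{trace}(X_2X_2^T)\le\lambda d.$$

This defines a face. Equality holds exactly when the rows of $X_2$ are orthonormal and lie in $V$.

Replacing $X$ by $XO$, with $O$ as in the definition, does not change the point of $K_n(\mathcal B)$. We may therefore assume that the rows of $X_2$ span $U$. Then $X_1^TX_1=WW^T$, so $X_1=X'W^T$ with $X'\in\mathrm{St}(n-d,k-d)$. Every such $X'$ occurs. For each $B'\in\mathcal B$, the leading block of $XB'X^T$ is $X'(W^TB'W)X'^T$. □

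**Lemma 8** *Let $k\ge3$ and let $\mathcal B\subset\mathcal S_k$ be two-dimensional with trivial common kernel. Then there is a removable subspace $U$ with $\dim\mathcal B_U=2$.*

*Proof* Assume that there is none. Take any indefinite $B\in\mathcal B$. One exists, since $\mathcal B$ contains a non-zero matrix of trace zero. Let $V_+$ and $V_-$ be the eigenspaces of its largest and smallest eigenvalue, and let $V_0=(V_+\oplus V_-)^\perp$. Both $V_+$ and $V_-$ are removable.

Extend $B$ to a basis $B,C$ of $\mathcal B$. The bilinear form of $B$ is non-zero on $V_+^\perp$ and on $V_-^\perp$. By our assumption, the form of $C$ is a multiple of it on each of these spaces. After subtracting a multiple of $B$ from $C$, we have $C=0$ on $V_-\oplus V_0$ and $C=cB$ on $V_+\oplus V_0$, as bilinear forms. With respect to $V_+\oplus V_-\oplus V_0$ this gives

$$B=\begin{bmatrix}\lambda_+I&0&0\\0&\lambda_-I&0\\0&0&B_0\end{bmatrix},\qquad C=\begin{bmatrix}\alpha I&M&0\\M^T&0&0\\0&0&0\end{bmatrix},\qquad \alpha=c\lambda_+,\quad cB_0=0.$$

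Suppose $V_0\ne\{0\}$. The common kernel is trivial, so $B_0\ne0$. Hence $\alpha=0$ and $M\ne0$, and $C$ is indefinite. The eigenspace $U$ of its largest eigenvalue is removable and orthogonal to $V_0$. On $U^\perp$ the form of $C$ is non-zero. It vanishes on $V_0\subset U^\perp$, while the form of $B$ does not. Thus $\dim\mathcal B_U=2$, a contradiction.

So $V_0=\{0\}$. Since $B$ was arbitrary, every indefinite member of $\mathcal B$ has exactly two distinct eigenvalues.

Suppose $M=0$. Then $\mathcal B$ is spanned by the orthogonal projections onto $V_+$ and $V_-$. One of these spaces has dimension at least two. Any line $U$ in it is removable and has $\dim\mathcal B_U=2$, a contradiction.

So $M\ne0$. Each positive singular value $\sigma$ of $M$ contributes the two roots of $s^2-\alpha s-\sigma^2$ to the spectrum of $C$. These roots have opposite signs and differ from $0$ and $\alpha$. A non-trivial kernel of $M$ or $M^T$ would contribute the eigenvalue $0$ or $\alpha$. As $C$ is indefinite, it has only two distinct eigenvalues. Hence $M$ is a multiple of a square orthogonal matrix.

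In suitable orthonormal bases of $V_+$ and $V_-$ we now have $\mathcal B=\mathcal B'\otimes I_d$, where $\mathcal B'\subset\mathcal S_2$ and $d=k/2\ge2$. The matrices $I_2\otimes O$ with $O$ orthogonal commute with $\mathcal B$ and act transitively on the lines in $V_+$. Any such line $U$ is therefore removable. The space $U^\perp$ contains a plane on which $\mathcal B$ acts as $\mathcal B'$. So $\dim\mathcal B_U=2$, which is again a contradiction. □

*Proof of Theorem 1* By (2), only necessity remains. Passing to a subspace, we may assume $\dim\mathcal B=2$. We use induction on $k$. Propositions 4 and 6 settle $k=2$.

Let $k\ge3$. If the common kernel $U$ of $\mathcal B$ is non-trivial, then $XBX^T=(XW)(W^TBW)(XW)^T$ for all $B\in\mathcal B$. Moreover, $XW$ runs through all of $\mathrm{St}(n,k-\dim U)$. So $K_n(\mathcal B)=K_n(\mathcal B_U)$, which is not a shadow by induction.

Otherwise take $U$ from Lemma 8, with $d=\dim U$. Since $n-d\ge(k-d)+4$, the set $K_{n-d}(\mathcal B_U)$ is not a shadow by induction. By Lemma 7, neither is $K_n(\mathcal B)$. □

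**Remark 1** Povh also considers the constraint $X^TX=M$ with a positive diagonal matrix $M$. The substitution $Y=XM^{-1/2}$ replaces each weight $B$ by $M^{1/2}BM^{1/2}$. This preserves linear independence, so Theorem 1 holds for this constraint too.

## 5 Tightness of strengthened relaxations

By a *semidefinite relaxation* we mean a shadow $\mathcal R\subset\mathcal S_{kn}$ that contains $\mathrm{vec}(X)\mathrm{vec}(X)^T$ for every $X\in\mathrm{St}(n,k)$. It may depend on the weights, but not on the remaining data. Examples are Povh's set $\mathcal P$, the relaxation of [5], and each level of Lasserre's hierarchy [10] for the equations $X^TX=I$.

**Corollary 9** *Let $n\ge k+4$, let $B_1,B_2\in\mathcal S_k$ be linearly independent, and let $\mathcal R$ be a semidefinite relaxation. There are $A_1,A_2\in\mathcal S_n$ and $q\in\mathbb R$ for which both of the following hold.*

(a) *The infimum of $\langle B_1\otimes A_1+B_2\otimes A_2,V\rangle$ over $\mathcal R$ is strictly smaller than $OPT_{QP}$.*

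(b) *The problem*

$$\min\{\langle X,A_1XB_1\rangle:X\in\mathrm{St}(n,k),\ \langle X,A_2XB_2\rangle=q\}$$

*is feasible, and its value is strictly larger than*

$$\inf\{\langle B_1\otimes A_1,V\rangle:V\in\mathcal R,\ \langle B_2\otimes A_2,V\rangle=q\}.$$

*Proof* The image of $\mathcal R\cap\mathcal P$ under $(\pi_{B_1},\pi_{B_2})$ is a shadow that contains $K_n(B_1,B_2)$. By Theorem 1, it also contains a point $(Y_1,Y_2)$ outside this compact convex set. Strict separation gives $A_1,A_2\in\mathcal S_n$ with

$$\langle A_1,Y_1\rangle+\langle A_2,Y_2\rangle<OPT_{QP}.$$

This proves (a).

Put $q=\langle A_2,Y_2\rangle$. By (2) we have $Y_2\in K_n(B_2)$. So $q$ lies between the extreme values of $\langle X,A_2XB_2\rangle$ on $\mathrm{St}(n,k)$. This manifold is connected because $n>k$, hence the problem in (b) is feasible. Its value is at least $OPT_{QP}-q>\langle A_1,Y_1\rangle$. The value of the relaxation is at most $\langle A_1,Y_1\rangle$. □

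**Example 1** A subproblem of heteroscedastic principal component analysis maximizes $\sum_i\langle X,A_iXB_i\rangle$ with diagonal weights $B_i$, one for each noise level [7]. For $n\ge k+4$, two non-proportional weights already exclude an exact semidefinite formulation. Requiring $A_i\succeq0$ does not help, since adding a multiple of $I$ to $A_i$ changes the objective by a constant.

**Example 2** Some restriction on $n-k$ is needed. If $n=k$, then $XX^T=I$, so $K_n(I,B)$ is a shadow for every $B\in\mathcal S_k$. If $(n,k)=(3,2)$, then $K_3(\mathcal S_2)$ is a shadow by [17]. The number $4$ in Theorem 1 therefore cannot be replaced by $0$ or $1$.

## 6 Conclusions

For $n\ge k+4$ we have determined all symmetric weights for which QP has an exact semidefinite formulation. They are the weights already covered by Povh's theorem. With a second independent weight, in the objective or in one additional constraint, every fixed semidefinite relaxation has a gap on some instance. This happens even for two columns, where the problem can be solved to any tolerance in polynomial time.

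We do not know whether the number $4$ can be lowered to $3$ or $2$. The reduction in Sect. 4 does not decrease $n-k$, so it would suffice to settle the sizes $5\times2$ and $4\times2$. We have not classified non-symmetric weights or problems with linear terms.

## References

1. Anstreicher, K., Wolkowicz, H.: On Lagrangian relaxation of quadratic matrix constraints. SIAM J. Matrix Anal. Appl. **22**, 41–55 (2000)
2. Bettiol, R.G., Kummer, M., Mendes, R.A.E.: Convex algebraic geometry of curvature operators. arXiv:1908.03713
3. Bienstock, D.: A note on polynomial solvability of the CDT problem. SIAM J. Optim. **26**, 488–498 (2016)
4. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer, Berlin (1998)
5. Burer, S., Park, K.: A strengthened SDP relaxation for quadratic optimization over the Stiefel manifold. arXiv:2208.03125
6. Fawzi, H.: The set of separable states has no finite semidefinite representation except in dimension $3\times2$. Commun. Math. Phys. **386**, 1319–1335 (2021)
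7. Gilman, K., Burer, S., Balzano, L.: A semidefinite relaxation for sums of heterogeneous quadratic forms on the Stiefel manifold. arXiv:2205.13653
8. Gouveia, J., Parrilo, P.A., Thomas, R.R.: Lifts of convex sets and cone factorizations. Math. Oper. Res. **38**, 248–264 (2013)
9. Kobert, T., Scheiderer, C.: Spectrahedral representation of polar orbitopes. arXiv:2010.02045
10. Lasserre, J.B.: Global optimization with polynomials and the problem of moments. SIAM J. Optim. **11**, 796–817 (2001)
11. Povh, J.: Semidefinite approximations for quadratic programs over orthogonal matrices. J. Glob. Optim. **48**, 447–463 (2010)
12. Reznick, B.: Some concrete aspects of Hilbert's 17th problem. Contemp. Math. **253**, 251–272 (2000)
13. Sanyal, R., Sottile, F., Sturmfels, B.: Orbitopes. Mathematika **57**, 275–314 (2011)
14. Scheiderer, C.: Spectrahedral shadows. SIAM J. Appl. Algebra Geom. **2**, 26–44 (2018)
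15. Shu, K.: The unbalanced Procrustes problem is NP-hard. arXiv:2612.01913
16. Wolkowicz, H.: A note on lack of strong duality for quadratic problems with orthogonal constraints. Eur. J. Oper. Res. **143**, 356–364 (2002)
17. Zhou, Z., Chen, H., Xia, Y.: The quadratic convex hull of real $3\times2$ Stiefel matrices. arXiv:2611.40901
18. Nonsymmetric orthogonal trace optimization: strong NP-hardness and a sharp two-thirds range guarantee. arXiv:2612.46844
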